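# A Short Proof of the Time and Space Bounds for Optimizing Additively Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streeter showed that an order-$k$ additively separable function on binary strings of length $\ell$ can be maximized, with any fixed success probability below 1, using $O(2^k\ell\ln\ell)$ exact function evaluations and storage for $O(1)$ strings and one partition of the positions. We give a short proof of this result. It rests on a deterministic way of combining two strings into one that is at least as good as both on every hidden subfunction. Combining $t$ random strings in this way gives Streeter's success probability for every $t$. No randomized linkage test, exhaustive search or theory of linkage groups is needed. A separate argument establishes the same guarantees for Streeter's original procedure.

## 1 Introduction

Additively separable functions are a standard model of problems made of independent building blocks [4]. Such a function has the form

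$$f(s)=\sum_{B} f_B(s),$$

where the *blocks* $B$ partition the $\ell$ positions of a binary string and each subfunction $f_B$ depends only on the positions in $B$. The function has *order $k$* if no block has more than $k$ positions. An optimizer may evaluate $f$ exactly, but is told neither the blocks nor the subfunctions.

Testing pairs of positions for interaction leads to bounds that are quadratic in $\ell$ [5, 7]. Streeter [10, Theorem 3] obtained $O(2^k\ell\ln\ell)$ evaluations by maintaining a partition of the positions and using binary search to decide which classes to merge. With $t$ rounds, his success probability is at least $(1-(1-2^{-k})^t)^\ell$. His proof analyzes a randomized linkage test, compares the algorithm with two auxiliary random processes, and relates linkage groups to subfunctions. It uses nine lemmas and two earlier theorems, and we know of no simpler proof in the literature. Later work on learning bounded-order functions [3] addresses the broader task of recovering every Fourier coefficient, with $k$ treated as a constant.

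Our proof avoids having to discover the blocks in full. It is enough that the best setting of each block appears in *some* random string, provided that a good setting is never lost. We give a procedure that never loses one. The only probability calculation left is the chance that $t$ random strings contain a given pattern.

The ingredients have precedents. The persistent partition and its growth by binary search are Streeter's, and the search itself is a standard way to find a relevant variable [1]. Detecting interaction by a reversal of preference is due to Munetomo and Goldberg [7], and is combined with recursive halving in [6]. Copying a set of positions from a donor when this does no harm is optimal mixing [11]. Partition crossover [12] takes the better parent on each component when the interactions are known, and a failed exchange is used as a sign of missing linkage in [8]. Arguments from the initial supply of good blocks are classical [4], and are applied to optimal mixing with known blocks in [9]. Moving two solutions toward each other until they coincide recalls the double greedy algorithm [2]. Our contribution is to combine these ideas so that no block can get worse even though the blocks are unknown, and to derive the bound from this fact.

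Section 2 describes the algorithm. Sections 3 and 4 contain the whole proof of the bound. Section 5, which that proof does not use, treats Streeter's original procedure. Section 6 discusses scope and limitations, and Section 7 concludes.

### 1.1 Definitions and Notation

Throughout, $\ell\ge2$ and $f:\{0,1\}^\ell\to\mathbb R$ is order-$k$ additively separable, with $m\le\ell$ blocks. A position on which no subfunction depends counts as a block with subfunction zero. We write

- $s[C\to r]$ for the string that agrees with $r$ on the set of positions $C$ and with $s$ elsewhere;
- $\Gamma[j]$ for the class containing $j$ in a partition $\Gamma$ of the positions.

**Definition 1.** A partition $\Gamma$ is *sound* if each of its classes lies inside a block. ■

**Definition 2.** A string $s$ *dominates* a string $r$ if $f_B(s)\ge f_B(r)$ for every block $B$. ■

## 2 Overview of the Algorithm

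The algorithm keeps a current string $a$ and a sound partition $\Gamma$. Each round draws a random string $b$ and brings $a$ and $b$ into agreement, one class at a time. On a class $C$ where they differ, either string may adopt the other's bits if its fitness does not drop. If both refuse, then which setting of $C$ is better depends on something outside $C$. Binary search finds a responsible position, and $C$ is enlarged. Figure 1 gives the code.

```
Procedure MixOptimize(f, t):
1. a := the all-zero string;  Γ := {{1}, {2}, ..., {ℓ}}.
2. Do t times:
     b := a fresh uniformly random string.
     While a ≠ b:
        Let C be a class of Γ on which a and b differ.
        (i)   If f(a[C→b]) ≥ f(a), then a := a[C→b];
        (ii)  else if f(b[C→a]) ≥ f(b), then b := b[C→a];
        (iii) else j := FindLink(f, a, b, C), and merge C with Γ[j].
3. Return a.
```

**Fig. 1.** Procedure MixOptimize. The partition $\Gamma$ is kept from one round to the next.

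For example, let $f(00)=1$, $f(11)=2$ and $f(01)=f(10)=0$, with $a=00$ and $b=11$. Both strings refuse a copy on $C=\{1\}$, so step (iii) forms the class $\{1,2\}$. Step (i) then sets $a=11$.

## 3 Detecting Linkage

Given $a$, $b$ and $C$, define

$$g(s)=f(s[C\to b])-f(s[C\to a]),\qquad h_n=a[\{1,\dots,n\}\to b].$$

Thus $g(s)$ is the advantage of $b$'s bits on $C$ over $a$'s in the context $s$. The strings $a=h_0,h_1,\dots,h_\ell=b$ pass from $a$ to $b$ one position at a time. Figure 2 searches this path for a change in the sign of $g$.

```
Procedure FindLink(f, a, b, C):
1. lo := 0;  hi := ℓ.
2. While hi - lo > 1:
     n := ⌊(lo + hi)/2⌋.
     If g(h_n) < 0 then lo := n else hi := n.
3. Return hi.
```

**Fig. 2.** Procedure FindLink.

**Lemma 1.** Suppose that $C$ lies in a block $B$, that $f(a[C\to b])<f(a)$, and that $f(b[C\to a])<f(b)$. Then FindLink returns a position in $B\setminus C$, using at most $2\lceil\lg\ell\rceil$ evaluations.

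*Proof:* The two inequalities say that $g(h_0)<0<g(h_\ell)$. The loop preserves $g(h_{lo})<0\le g(h_{hi})$ and runs at most $\lceil\lg\ell\rceil$ times, with two evaluations each time. The returned position $j$ therefore satisfies $g(h_{j-1})\ne g(h_j)$. These two strings differ only at $j$, so $g$ depends on position $j$. But $g$ depends only on positions in $B\setminus C$, because every subfunction other than $f_B$ cancels and the positions in $C$ are overwritten. ■

## 4 Optimizing Additively Separable Functions

The next two lemmas hold for every choice of the random strings.

**Lemma 2.** In MixOptimize$(f,t)$ the partition $\Gamma$ is always sound, and the number of evaluations is at most $4t\ell+(\ell-1)(4+2\lceil\lg\ell\rceil)$.

*Proof:* The initial partition is sound. By Lemma 1, step (iii) merges two distinct classes of the same block. So it preserves soundness, and it occurs at most $\ell-1$ times in the entire run. Steps (i) and (ii) reduce the Hamming distance between $a$ and $b$, and step (iii) leaves it unchanged. Hence there are at most $\ell$ copies per round. Each pass through the while loop uses at most four evaluations, apart from those in FindLink. ■

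**Lemma 3.** The string returned by MixOptimize$(f,t)$ dominates each of the $t$ random strings drawn.

*Proof:* Since $\Gamma$ is sound, a copy on a class affects only one subfunction. The copy is made only if $f$ does not decrease, so that subfunction does not decrease. Thus each copy replaces $a$ or $b$ by a string that dominates it. A round ends with $a=b$, so the final $a$ of the round dominates both its initial $a$ and its random string. The lemma follows because domination is transitive. ■

**Theorem 1.** Let $f$ be order-$k$ additively separable. For every $t\ge1$, MixOptimize$(f,t)$ returns a global optimum with probability at least

$$\bigl(1-(1-2^{-k})^t\bigr)^m\ \ge\ \bigl(1-(1-2^{-k})^t\bigr)^\ell .$$

For fixed $p\in(0,1)$, taking $t=\lceil\ln(1-p^{1/\ell})/\ln(1-2^{-k})\rceil$ gives success probability at least $p$ with $O(2^k\ell\ln\ell)$ evaluations in the worst case. The procedure stores $O(1)$ strings and the partition $\Gamma$.

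*Proof:* Fix a global optimum $s^*$. Call a block $B$ *supplied* if one of the $t$ random strings agrees with $s^*$ on $B$. This has probability $1-(1-2^{-|B|})^t\ge1-(1-2^{-k})^t$. These events are independent because the blocks are disjoint. If every block is supplied, Lemma 3 shows that the output $a$ has $f_B(a)\ge f_B(s^*)$ for all $B$, and so $f(a)\ge f(s^*)$. This proves the probability bound, and the stated $t$ makes it at least $p$.

Bernoulli's inequality gives $(1-\frac{1-p}{\ell})^\ell\ge p$, that is, $1-p^{1/\ell}\ge\frac{1-p}{\ell}$. Also $-\ln(1-2^{-k})\ge2^{-k}$. Hence $t\le1+2^k\ln\frac{\ell}{1-p}$, and Lemma 2 gives the number of evaluations. Besides $\Gamma$, the procedure holds only $a$, $b$, and a constant number of scratch strings, indices and function values. ■

These are the guarantees of [10, Theorem 3], under the same assumptions. In both algorithms $k$ is needed only to choose $t$, and both store a partition in addition to their strings.

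## 5 The Original Procedure

Theorem 1 proves the complexity bound with a new algorithm. For completeness, we also prove the statement of [10] for the procedure ASFOptimize about which it was made.

Let $\Delta f_i(s)$ be the change in $f$ caused by flipping bit $i$ of $s$. ASFOptimize starts with a uniformly random string $\Omega$ and the partition into singletons, and optimizes $\Omega$ on each position in turn. It then makes $t$ sweeps over $i=1,\dots,\ell$. The *test at $i$* draws two uniformly random strings $s,s'$ and overwrites $s'$ with $s$ on $\Gamma[i]$. It succeeds if $\Delta f_i(s)\ne\Delta f_i(s')$. In that case the procedure repeatedly halves the set of positions where the two strings differ, keeping their $\Delta f_i$ values unequal, until one position $j$ remains. It merges $\Gamma[i]$ with $\Gamma[j]$ and optimizes $\Omega$ exhaustively on the merged class. At the end it returns $\Omega$.

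One step in [10] needs repair. The proof of Lemma 7 there takes the test at each unmarked position of an incomplete class to succeed with probability at least $2^{-k}$. However, for $f=s_1s_2+s_2s_3$, a test at position 2 can form the class $\{1,2\}$ and leave position 1 unmarked. The test at 1 then never succeeds. We therefore count classes instead of positions.

**Theorem 2.** Let $f$ be order-$k$ additively separable. For every $t\ge1$, ASFOptimize$(f,t)$ returns a global optimum with probability at least $(1-(1-2^{-k})^t)^\ell$. For fixed $p$ and the $t$ of Theorem 1, it uses $O(2^k\ell\ln\ell)$ evaluations and stores $O(1)$ strings and $\Gamma$.

*Proof:* Put $q=2^{-k}$ and $\lambda=-\ln(1-q)$, and choose a decomposition of $f$ in which no block can be split further. A successful test at $i$ finds a position $j\notin\Gamma[i]$ on which $\Delta f_i$ depends, so $j$ is in the block of $i$. Thus $\Gamma$ stays sound, no $f_B(\Omega)$ ever decreases, and $f_B(\Omega)$ is maximal once $B$ is a class. There are $t\ell$ tests and fewer than $\ell$ merges, each merge costing $O(\ln\ell+2^k)$ evaluations. This gives the evaluation bound, and the storage bound is immediate.

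If $t\le2k-2$, then $1-(1-q)^t\le tq\le\frac12$. The initial $\Omega$ is already optimal with probability at least $2^{-\ell}$, which suffices. So let $t>2k-2$, and fix a block $B$ of size $n$.

*Every class $C\subsetneq B$ contains a position whose test succeeds with probability at least $2q$.* Write $f_B(u,v)$, where $u$ is the setting of $C$ and $v$ that of $B\setminus C$. Some $\Delta f_i$ with $i\in C$ depends on $v$. Otherwise, flipping the bits of $u$ one at a time would show that $f_B(u,v)-f_B(0,v)$ is independent of $v$, and $B$ would split. For this $i$, the function $\Delta f_i(u,\cdot)$ is nonconstant for some $u$, and also for $u$ with bit $i$ flipped. The string $s$ has one of these two settings with probability $2^{1-|C|}$. Given any such $s$, the string $s'$ yields a different value with probability at least $2^{-(n-|C|)}$. The product is at least $2q$.

Now let the sweeps continue indefinitely, with each test taking time $1/\ell$. Let $W_c$ be the time during which $B$ consists of $c\ge2$ classes. In this period any $\ell$ consecutive tests include $c$ of the kind just found, and $1-2q\le e^{-2\lambda}$. So, conditionally on the history before the period, for all $x\ge0$,

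$$\Pr[W_c>1+x]\le\Pr[W_c>\lceil x\rceil]\le e^{-2\lambda cx}.$$

Hence $W_n+\dots+W_2$ is stochastically at most $n-1+E_1+\dots+E_n$, where the $E_c$ are independent exponential variables of rates $2\lambda c$. By memorylessness, $E_1+\dots+E_n$ is distributed as the maximum of $n$ independent exponential variables of rate $2\lambda$. Since $t\ge2(n-1)$, the block $B$ is a class after $t$ sweeps with probability at least

$$\bigl(1-e^{-2\lambda(t-n+1)}\bigr)^n\ \ge\ \bigl(1-(1-q)^t\bigr)^n .$$

The partition of $B$ is determined by the strings drawn for tests at positions in $B$, so different blocks evolve independently. Multiplying over the blocks proves the theorem. ■

## 6 Discussion

The proof of Theorem 1 is short because the algorithm learns linkage only when ignorance of it obstructs a copy. We never need to know whether $\Gamma$ has reached the true blocks, or how fast it approaches them. The contrast with Section 5 shows how much work this saves. The two logarithms also have separate sources: $O(2^k\ell\ln\ell)$ evaluations go to supplying the blocks, while all the binary searches together cost $O(\ell\ln\ell)$, whatever $k$ is.

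MixOptimize uses function values only in comparisons. Theorem 1 therefore holds unchanged when $f$ is seen through an unknown strictly increasing transformation. Moreover, every function is additively separable with a single block, so the evaluation bound of Lemma 2 holds for arbitrary $f$. In particular, the procedure never degenerates into exhaustive search.

There are limitations. MixOptimize need not recover the blocks. On a function that cannot be split, Lemma 3 promises only a string as good as the best of the $t$ samples. Our analysis does not cover noisy evaluations, and we make no claim about performance in practice.

## 7 Conclusion

Under exact evaluation, two strings can be combined into one that dominates both on every hidden block of an additively separable function. Doing this $t$ times costs $O(t\ell+\ell\ln\ell)$ evaluations in total. Streeter's time and space bounds then follow from the probability that each optimal block appears in a random sample.
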